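\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Mean Field Limits of Discontinuous Semialgebraic Games\\ via Puiseux Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field games approximate many-agent games when transitions and rewards depend continuously on the population. Majority votes, quotas and capacity limits violate this requirement. We construct the large-population limit of finite-state, finite-action, finite-horizon games whose data are semialgebraic in the population, with no continuity or non-degeneracy assumption. A policy of the limit game is a polynomial in $N^{-1/m}$, where $N$ is a formal population size. We prove that, for an integer $m$ depending only on the game, these policies give exactly the limiting outcomes of $N$ agents who share a local policy. In particular, any limit of symmetric approximate equilibria along a subsequence is attained along all $N$. The limit game has an equilibrium whenever agents remember their own past. Without such memory, every shared Markov policy can remain exploitable by a constant. Finally, for each fixed game with rational semialgebraic data, we compute $\varepsilon$-Markov perfect equilibria for all $N$ at once, in time polynomial in $1/\varepsilon$.
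\end{abstract}

\section{Introduction}

Mean field games (MFGs), due to \citet{huang2006} and \citet{lasry2007}, replace a large population by its state distribution. Two facts justify this. A mean field equilibrium (MFE) exists, and its policy is an approximate Nash equilibrium for all sufficiently large populations (\citet{saldi2018}). One computation thus serves every large population size $N$.

Both facts rest on continuity in the state distribution. \citet{cui2021} prove them for finite MFGs and use entropy regularization to deal with the discontinuity of best responses. They leave open what to do when the game itself is discontinuous, and name threshold-type dynamics and majority votes as examples. The obstacle is that a threshold turns sampling noise of order $N^{-1/2}$, or even the action of one agent, into a change of order one. Nor can we assume that the population stays away from thresholds, because incentives often drive it there.

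\paragraph{A motivating example.}
Let each agent go left or right. If at least half go left, those on the left pay $1$. Otherwise, those on the right pay $2$. No MFE exists, since the side that pays would always prefer to switch. In fact, any fixed probability of going left is exploitable by at least $1/4$ as $N\to\infty$. However, the probability
\[
\tfrac12+hN^{-1/2},\qquad h\approx0.215,
\]
produces a left majority two times out of three and makes agents asymptotically indifferent. The solution lies in a term that the classical limit discards. We show that finitely many terms of this kind suffice for any number of interacting thresholds and time steps.

\paragraph{Our contribution.}
We consider finite, finite-horizon games with semialgebraic data and symmetric profiles of local policies. We define a limit game whose policies, called Puiseux policies, are polynomials in $N^{-1/m}$. The $N$-agent game converges to it under every Puiseux policy (Theorem~\ref{th:limit}).

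Our main result is the converse. A single order $m$, depending only on the game, accounts for the limits of all sequences of policies along all sequences of population sizes (Theorem~\ref{th:complete}). Consequently, equilibria of the limit game are exactly the limits of symmetric approximate equilibria. They exist if agents remember their own past, or if only rewards depend on the population (Theorem~\ref{th:eq}). These results hold with or without entropy regularization.

The same method solves all population sizes at once. For a fixed unregularized game with rational data, we compute in time polynomial in $1/\varepsilon$ one formula giving an $\varepsilon$-Markov perfect equilibrium for every $N$ (Theorem~\ref{th:compute}). Examples show that memory, symmetry and the semialgebraic assumption cannot simply be dropped, and that no order $m$ works for all games.

\section{Finite mean field games}

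\subsection{Finite agent games}
We use the model of \citet{cui2021}. The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $\mathcal T=\{0,\dots,T-1\}$. The initial states of the $N$ agents are independent with law $\mu_0$. Let $\mathbb G^N_t\in\mathcal P(\mathcal S)$ be their empirical state distribution at time $t$, so that $\mathbb G^N\in\mathcal M\equiv\mathcal P(\mathcal S)^{\mathcal T}$. Given the past, the agents independently draw
\[
A^i_t\sim\pi^i_t(\cdot\mid S^i_t),\qquad S^i_{t+1}\sim p(\cdot\mid S^i_t,A^i_t,\mathbb G^N_t).
\]
The space $\Pi$ of Markov policies carries the metric $d_\Pi(\pi,\pi')=\max_{t,s}d_{TV}(\pi_t(\cdot\mid s),\pi'_t(\cdot\mid s))$.

Fix a temperature $\eta\ge0$ and a positive prior $q\in\Pi$. If agent $1$ uses $\pi'$ and all others use $\pi$, the objective of agent $1$ is
\[
J^N(\pi',\pi)\equiv\E\sum_{t\in\mathcal T}\Big[r(S^1_t,A^1_t,\mathbb G^N_t)-\eta\,\kappa_t(\pi',S^1_t)\Big],
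\]
where $\kappa_t(\pi',s)\equiv D_{\mathrm{KL}}(\pi'_t(\cdot\mid s)\,\|\,q_t(\cdot\mid s))$. The exploitability of $\pi$ is
\[
\Delta J^N(\pi)\equiv\max_{\pi'\in\Pi}J^N(\pi',\pi)-J^N(\pi,\pi).
\]
For $\eta=0$, the profile $(\pi,\dots,\pi)$ is an $\varepsilon$-Markov-Nash equilibrium exactly when $\Delta J^N(\pi)\le\varepsilon$.

We collect the quantities of interest in the \emph{outcome}
\[
O^N(\pi)\equiv\big(\pi,\ J^N(\cdot,\pi),\ \mathcal L(\mathbb G^N)\big)\in\Pi\times C(\Pi)\times\mathcal P(\mathcal M),
\]
where the law $\mathcal L(\mathbb G^N)$ is taken with all agents using $\pi$. We use the supremum norm on $C(\Pi)$ and any metric for weak convergence on $\mathcal P(\mathcal M)$. Value and exploitability are continuous functions of the outcome.

\subsection{Semialgebraic games}
A subset of $\R^k$ is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

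\begin{assumption}\label{ass}
Each map $\nu\mapsto p(s'\mid s,a,\nu)$ is semialgebraic. The rewards have the form $r(s,a,\nu)=f_{s,a}(g(\nu))$, where $g:\mathcal P(\mathcal S)\to\R^k$ is bounded and semialgebraic and each $f_{s,a}:\R^k\to\R$ is continuous.
\end{assumption}

This covers all transitions and bounded rewards written with finitely many arithmetic operations, roots, comparisons and case distinctions. Examples are majority and plurality votes with deterministic tie-breaking, rationing, and events triggered by a single agent, such as $\{\nu(s)>0\}$.

Any game can be played \emph{with recall}. The state is then the agent's own history $(s_0,a_0,\dots,s_t)$, and $p,r$ are evaluated at the distribution of current states. This is again a finite game, and it inherits Assumption~\ref{ass}. Its Markov policies use neither communication nor observation of the population.

\section{Failure of the classical limit}\label{sec:fail}

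The classical mean field $\Psi(\pi)$ of a policy solves
\[
\mu_{t+1}(s')=\sum_{s,a}\mu_t(s)\,\pi_t(a\mid s)\,p(s'\mid s,a,\mu_t),
\]
and an MFE is a policy that is optimal against its own mean field. In the motivating example there is none. One might hope to repair this by smoothing the threshold or by choosing a suitable value on it. The following game defeats every repair that outputs a shared Markov policy, even one depending on $N$.

Let $T=2$, $\mathcal A=\{0,1\}$ and $\eta=0$. The initial state is a fair bit $b$, and the state at time $1$ is a pair of bits $(b,x)$. Let $c(\nu)$ be $1$ if a strict majority has $b=1$, and $0$ otherwise. Action $a$ in state $b$ earns nothing and leads to $(b,a\oplus c(\nu))$, where $\oplus$ is addition modulo $2$. The final reward is
\[
r((b,x),a,\nu)=\mathbf 1\{a=x\oplus c(\nu)\}-2\nu(b,x).
\]

\begin{proposition}\label{prop:pad}
This six-state game has a classical MFE, but $\min_{\pi\in\Pi}\Delta J^N(\pi)\to1/2$.
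\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

An agent is paid for repeating its first action, and the congestion term makes it randomize that action. In the classical limit $c=0$, so the state reveals the first action. For large finite $N$ the vote is nearly a fair coin, which hides it. A correct limit must retain this randomness.

\section{Puiseux mean field equilibria}

\subsection{Puiseux policies}
We keep $N$ as a formal variable. Let $\mathbb F$ be the set of \emph{germs} of semialgebraic functions of a real variable $N$, two functions being identified if they agree for all large $N$. Every germ $x$ has an eventually constant sign and a limit $\lim x\in[-\infty,\infty]$. A semialgebraic function of germs is again a germ. For instance, the indicator of $(1/2,1]$ maps the germ $1/2+N^{-1/2}$ to $1$, although it maps the limit $1/2$ to $0$.

\begin{definition}
A Puiseux policy of order $m\ge1$ is an expression
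\[
\pi(N)=\sum_{j=0}^m\pi^{(j)}N^{-j/m},\qquad \pi^{(j)}\in\R^{\mathcal T\times\mathcal S\times\mathcal A},
\]
that lies in $\Pi$ for all large $N$. The set of these policies is denoted by $\Pi_m$.
\end{definition}

\subsection{The limit game}\label{sec:game}
Call $n\in\mathbb F$ a \emph{count} if it is a nonnegative integer or tends to $+\infty$. For a count $n$ and a germ $0\le\theta\le1$, define a random germ $K\sim B^\infty(n,\theta)$ by
\begin{equation}\label{eq:binf}
K=\begin{cases}
\Bin(n,\lim\theta)&\text{if $n$ is an integer},\\
\Poi(\lim n\theta)&\text{if $n\to\infty$ and $n\theta$ is bounded},\\
n-\Poi(\lim n(1-\theta))&\text{if $n\to\infty$ and $n(1-\theta)$ is bounded},\\
n\theta+\xi\sqrt{n\theta(1-\theta)}&\text{otherwise}.
\end{cases}
\end{equation}
Here $\Bin$, $\Poi$ and $\xi$ denote ordinary binomial, Poisson and standard normal variables. Both $K$ and $n-K$ are counts.

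To \emph{split} $n$ according to a probability vector $(\theta_1,\dots,\theta_l)$, draw successively
\[
K_i\sim B^\infty\Big(n-K_1-\dots-K_{i-1},\ \frac{\theta_i}{\theta_i+\dots+\theta_l}\Big),\qquad i<l,
\]
with $0/0\equiv0$, and let $K_l$ be the remainder.

The limit game has two groups. Group $1$ has size $1$ and uses $\pi'\in\Pi$. Group $2$ has size $N-1\in\mathbb F$ and uses a Puiseux policy $\pi$. Split the size of group $i$ according to $\mu_0$ into counts $n^i_0(s)$. Then, for each $t\in\mathcal T$:
\begin{enumerate}
\item Set $\mathbb G_t=(n^1_t+n^2_t)/N$.
\item Split each $n^i_t(s)$ according to the policy of group $i$ into counts $n^i_t(s,a)$.
\item If $t<T-1$, split each $n^i_t(s,a)$ according to $p(\cdot\mid s,a,\mathbb G_t)$, and let $n^i_{t+1}(s')$ be the total sent to $s'$.
\end{enumerate}
This takes a fixed finite number of draws. Define
\begin{equation}\label{eq:return}
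R\equiv\sum_{t,s,a}n^1_t(s,a)\big[r(s,a,\mathbb G_t)-\eta\,\kappa_t(\pi',s)\big],\qquad
J^\infty(\pi',\pi)\equiv\E[\lim R],\qquad \mu_t\equiv\lim\mathbb G_t.
\end{equation}
Expectations are iterated integrals over the draws, and the Appendix shows that they are well defined. The outcome of $\pi$ is $O^\infty(\pi)\equiv(\pi^{(0)},J^\infty(\cdot,\pi),\mathcal L(\mu))$, with the law taken under $\pi'=\pi^{(0)}$.

\begin{definition}
A Puiseux mean field equilibrium (Puiseux MFE) is a Puiseux policy $\pi$ with
\[
\Delta J^\infty(\pi)\equiv\max_{\pi'\in\Pi}J^\infty(\pi',\pi)-J^\infty(\pi^{(0)},\pi)=0.
\]
\end{definition}

In each case of \eqref{eq:binf} we have $\lim K/N=\lim(n/N)\lim\theta$. Therefore
\[
\mu_{t+1}(s')=\sum_{s,a}\mu_t(s)\,\pi^{(0)}_t(a\mid s)\,\lim p(s'\mid s,a,\mathbb G_t).
\]
If $p$ and $r$ are continuous, then $\mu=\Psi(\pi^{(0)})$, and the definition asks that $\pi^{(0)}$ be optimal from $\mu_0$ against $\mu$. Up to behavior in unreached states, this is a classical MFE for $\eta=0$ and a relative entropy MFE of \citet{cui2021} for $\eta>0$. In general, $\lim p(s'\mid s,a,\mathbb G_t)$ is random even given $\mu_t$. The population then generates its own common noise.

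\subsection{Theoretical properties}
First, the limit game describes the $N$-agent game correctly.

\begin{theorem}\label{th:limit}
Under Assumption~\ref{ass}, every Puiseux policy $\pi$ satisfies $O^N(\pi(N))\to O^\infty(\pi)$ as $N\to\infty$.
\end{theorem}

In particular, the empirical distributions converge in law under any fixed policy, however the trajectory meets the discontinuities. Our main result states that no other limits are possible.

\begin{theorem}\label{th:complete}
Under Assumption~\ref{ass}, there is an integer $m$, depending on the game but not on $\eta$ or $q$, with the following property. For any integers $N_j\to\infty$ and any policies $\pi_j\in\Pi$, a subsequence of $O^{N_j}(\pi_j)$ converges to $O^\infty(\pi)$ for some $\pi\in\Pi_m$. Moreover, $O^\infty(\Pi_m)$ is compact, and $O^N(\Pi)\to O^\infty(\Pi_m)$ in Hausdorff distance.
\end{theorem}

Compactness alone would give convergent subsequences. The theorem adds that each of their limits is described by $m+1$ tables of numbers and, by Theorem~\ref{th:limit}, is attained along all population sizes. For equilibria we obtain the following.

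\begin{theorem}\label{th:eq}
Let Assumption~\ref{ass} hold, let $\eta\ge0$, and let $m$ be as in Theorem~\ref{th:complete}.
\begin{enumerate}
\item[(a)] A Puiseux policy $\pi$ is a Puiseux MFE if and only if $\Delta J^N(\pi(N))\to0$.
\item[(b)] If $N_j\to\infty$ and $\Delta J^{N_j}(\pi_j)\to0$, then every limit point of $O^{N_j}(\pi_j)$ is the outcome of a Puiseux MFE of order $m$.
\item[(c)] We have $\min_{\Pi}\Delta J^N\to\min_{\Pi_m}\Delta J^\infty$.
\item[(d)] If the game is played with recall, or if $p$ does not depend on the population, then a Puiseux MFE of order $m$ exists.
\end{enumerate}
\end{theorem}

The difficulty is that $J^N$ is generally not semialgebraic in $(\pi,N)$, since its degree in $\pi$ grows with $N$. We show that it is nevertheless determined to any accuracy by the signs of finitely many polynomials in $(\pi,N)$. Their number grows with the accuracy, but their \emph{degree} does not. A single algebraic curve can reproduce the eventual signs of all polynomials of bounded degree along a subsequence. Its expansion at infinity is the required Puiseux policy.

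\subsection{Computation}
The same approximation yields an algorithm, which also applies when agents observe the population. A \emph{population policy} has the form $\sigma_t(a\mid s,n)$, where $n=N\mathbb G^N_t$ is the vector of state counts. It is an \emph{$\varepsilon$-Markov perfect equilibrium} if, when all agents use it, no agent can gain more than $\varepsilon$ after any history by any deviation, even one based on the joint history.

\begin{theorem}\label{th:compute}
Let $\eta=0$. Fix a game with rational $\mu_0$ in which $p$ and $r$ are bounded and semialgebraic with rational coefficients. Given $\varepsilon=1/k$, one can compute in time polynomial in $k$ semialgebraic formulas for
\begin{enumerate}
\item[(a)] a map $N\mapsto\pi(N)\in\Pi$ with $\Delta J^N(\pi(N))\le\min_\Pi\Delta J^N+\varepsilon$ for every integer $N\ge1$;
\item[(b)] a population policy that is an $\varepsilon$-Markov perfect equilibrium for every integer $N\ge1$.
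\end{enumerate}
\end{theorem}

The proofs of Theorems~\ref{th:limit}--\ref{th:compute} are in the Appendix. The degree of the polynomial in Theorem~\ref{th:compute} depends on the game, and we make no claim of practical efficiency. The point is that the cost does not depend on $N$, without continuity, monotonicity or uniqueness.

\section{Related work}

The approximation results of \citet{saldi2018} and \citet{cui2021} assume continuity, as does the convergence of sets of equilibrium values in \citet{iseri2021}. \citet{doncel2019} prove existence and convergence for continuous finite-state games, and give a threshold game without an MFE. \citet{yardim2024} show that steep Lipschitz dynamics amplify sampling noise over long horizons, and that computing an MFE is PPAD-hard when the game is part of the input. Random limits also occur for closed-loop equilibria of continuous games (\citet{lacker2020}). \citet{hoefer2025} prove convergence of discrete-time Markov perfect equilibria for Lipschitz data, small time steps and short horizons. \citet{wibault2026} observe that private histories matter under exogenous common noise.

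Discontinuities are commonly handled by convexification, through sharing rules (\citet{simon1990}) or differential inclusions (\citet{gast2012}). Convexification does not specify the law of what a finite population does at a threshold. Normal and Poisson approximations are standard in particular voting models (\citet{palfrey1985}, \citet{myerson2000}). In probability logic, \citet{keisler2009} and \citet{koponen2020} prove convergence laws for nested threshold conditions that avoid certain critical values. Our setting differs from theirs, and critical values are the case we need.

The use of Puiseux series follows \citet{bewley1976}, who expand the value of a stochastic game in the discount rate. Their value function is itself semialgebraic, whereas ours is not. Approximating measures by definable finite averages is an idea of \citet{koiran1995} and \citet{karpinski1997}. The lexicographic decomposition in Lemma~\ref{lem:curve} is a classical device, used in game theory by \citet{blume1991}. That lemma can also be viewed as an elementary instance of the theory of tame extensions (\citet{dries1995}). To our knowledge, the limit game and Theorems~\ref{th:limit}--\ref{th:compute} are new.

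\section{Examples}

\subsection{Left or right}
Return to the motivating example, and let $u$ be the probability of going left. Its limiting exploitability is $u$ for fixed $u>1/2$, and $2(1-u)$ for fixed $u<1/2$. For $u=1/2+hN^{-1/2}$, the limit game gives
\[
\mathbb G_1(\text{left})=\tfrac12+\big(h+\tfrac{\xi}{2}\big)N^{-1/2}+o(N^{-1/2}).
\]
With $F$ the standard normal distribution function, left costs $F(2h)$ and right costs $2(1-F(2h))$. At $h=0$ the exploitability is $1/4$. It vanishes exactly at $h=F^{-1}(2/3)/2$, which gives a Puiseux MFE of order $2$.

\subsection{Role of the assumptions}
Proposition~\ref{prop:pad} shows that Theorem~\ref{th:eq}(d) needs its hypothesis. The next result shows that the familiar scales $N^{-1/2}$ and $N^{-1}$ are not enough, and that our other restrictions matter.

\begin{proposition}\label{prop:sharp}
Let $\eta=0$.
\begin{enumerate}
\item[(a)] For every $k\ge2$, there is a game with recall satisfying Assumption~\ref{ass} in which every Puiseux MFE has order at least $k$.
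\item[(b)] If a reward may be the indicator of an arbitrary closed set, the equilibrium value need not converge.
\item[(c)] If asymmetric profiles are admitted, the set of equilibrium values need not converge, even under Assumption~\ref{ass}.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Conclusion}
Finite semialgebraic games have a mean field limit without any continuity, provided that policies retain finitely many fractional powers of $1/N$. This limit captures all symmetric approximate equilibria in local policies, and it has an equilibrium whenever agents remember their own past.

We have not obtained a convergence rate or a useful bound on the order $m$. For population policies, we construct approximate equilibria but do not characterize all their limits. Since the limit game is simulated by a fixed number of draws, it would also be interesting to learn the coefficients of a Puiseux policy directly.

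\begin{thebibliography}{99}\small
\bibitem[Basu et~al.(2006)]{basu2006} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Bewley and Kohlberg(1976)]{bewley1976} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.}, 1976.
\bibitem[Blume et~al.(1991)]{blume1991} L.~Blume, A.~Brandenburger and E.~Dekel. Lexicographic probabilities and equilibrium refinements. \emph{Econometrica}, 1991.
\bibitem[Cui and Koeppl(2021)]{cui2021} K.~Cui and H.~Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. \emph{AISTATS}, 2021.
\bibitem[Doncel et~al.(2019)]{doncel2019} J.~Doncel, N.~Gast and B.~Gaujal. Discrete mean field games: Existence of equilibria and convergence. arXiv:1909.01209, 2019.
\bibitem[Gast and Gaujal(2012)]{gast2012} N.~Gast and B.~Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. \emph{Performance Evaluation}, 2012.
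\bibitem[H\"ofer et~al.(2025)]{hoefer2025} F.~H\"ofer, H.~M.~Soner and A.~Y{\i}lmaz. Markov perfect equilibria in discrete finite-player and mean-field games. arXiv:2507.04540, 2025.
\bibitem[Huang et~al.(2006)]{huang2006} M.~Huang, R.~Malham\'e and P.~Caines. Large population stochastic dynamic games: Closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 2006.
\bibitem[Iseri and Zhang(2021)]{iseri2021} M.~Iseri and J.~Zhang. Set values for mean field games. arXiv:2107.01661, 2021.
\bibitem[Karpinski and Macintyre(1997)]{karpinski1997} M.~Karpinski and A.~Macintyre. Approximating the volume of general Pfaffian bodies. In \emph{Structures in Logic and Computer Science}, 1997.
\bibitem[Keisler and Lotfallah(2009)]{keisler2009} H.~J.~Keisler and W.~B.~Lotfallah. Almost everywhere elimination of probability quantifiers. \emph{J. Symb. Logic}, 2009.
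\bibitem[Koiran(1995)]{koiran1995} P.~Koiran. Approximating the volume of definable sets. \emph{FOCS}, 1995.
\bibitem[Koponen(2020)]{koponen2020} V.~Koponen. Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. arXiv:2004.01649, 2020.
\bibitem[Lacker(2020)]{lacker2020} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 2020.
\bibitem[Lasry and Lions(2007)]{lasry2007} J.-M.~Lasry and P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.}, 2007.
\bibitem[Myerson(2000)]{myerson2000} R.~Myerson. Large Poisson games. \emph{J. Econ. Theory}, 2000.
\bibitem[Palfrey and Rosenthal(1985)]{palfrey1985} T.~Palfrey and H.~Rosenthal. Voter participation and strategic uncertainty. \emph{Am. Polit. Sci. Rev.}, 1985.
\bibitem[Saldi et~al.(2018)]{saldi2018} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky. Markov-Nash equilibria in mean-field games with discounted cost. \emph{SIAM J. Control Optim.}, 2018.
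\bibitem[Simon and Zame(1990)]{simon1990} L.~Simon and W.~Zame. Discontinuous games and endogenous sharing rules. \emph{Econometrica}, 1990.
\bibitem[van den Dries(1998)]{dries1998} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[van den Dries and Lewenberg(1995)]{dries1995} L.~van den Dries and A.~Lewenberg. $T$-convexity and tame extensions. \emph{J. Symb. Logic}, 1995.
\bibitem[von Stengel(1996)]{stengel1996} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games Econ. Behav.}, 1996.
\bibitem[Wibault et~al.(2026)]{wibault2026} C.~Wibault et al. Recurrent structural policy gradient for partially observable mean field games. arXiv:2602.20141, 2026.
\bibitem[Yardim et~al.(2024)]{yardim2024} B.~Yardim, A.~Goldman and N.~He. When is mean-field reinforcement learning tractable and relevant? \emph{AAMAS}, 2024.
\end{thebibliography}

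\appendix
\section{Proofs}

\subsection{Semialgebraic geometry}
We use the following standard facts (\citet{dries1998}, \citet{basu2006}).
\begin{enumerate}
\item[(F1)] Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic.
\item[(F2)] A semialgebraic function $y$ on a half-line $[N_0,\infty)$ is eventually continuous, and eventually constant or strictly monotone. If $y$ is bounded and $P(N,y(N))=0$ for a nonzero polynomial $P$ of degree at most $e$, then for large $N$ it is a convergent power series in $N^{-1/e!}$.
\item[(F3)] A semialgebraic family of nonempty sets has a semialgebraic choice function. Semialgebraic maps do not increase dimension.
\item[(F4)] Fix the number of variables and a degree bound. For rational input, cylindrical algebraic decomposition enumerates realizable sign vectors, eliminates quantifiers and computes choice functions in time polynomial in the input size. The output degrees are bounded by a constant.
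\end{enumerate}

\subsection{Tame functions}
Let $X\subseteq\R^k$ be semialgebraic. A \emph{step function of degree $d$} on $X$ is a real function determined by the signs of finitely many polynomials of degree at most $d$. A function is \emph{$d$-tame} if it is a uniform limit of step functions of degree $d$.

The $d$-tame functions are bounded, and they are closed under sums, products and uniform limits. Fixing or identifying variables preserves $d$-tameness. A continuous function on a compact set is $1$-tame, by approximation on a grid.

\begin{lemma}\label{lem:comp}
Let $h:X\to Y$ be semialgebraic. For every $d$ there is $d'$ such that $V\circ h$ is a step function of degree $d'$ whenever $V$ is a step function of degree $d$. Hence $V\circ h$ is $d'$-tame whenever $V$ is $d$-tame.
\end{lemma}
\begin{proof}
Let $P_u$ be the polynomial of degree at most $d$ with coefficient vector $u$. By (F1), the three sets of pairs $(x,u)$ on which $P_u(h(x))$ is positive, zero or negative are semialgebraic. Let $d'$ bound the degrees in their descriptions, and then fix $u$.
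\end{proof}

Let $x$ be a germ of a semialgebraic curve in $X$. Every polynomial has eventually constant sign along $x$, so every step function is eventually constant along $x$. Hence
\[
V^\infty(x)\equiv\lim_{N\to\infty}V(x(N))
\]
exists for every tame $V$.

\subsection{Binomial averages}
We first extend the binomial law to real $n\ge0$. For $\theta\in[0,1]$, put
\[
\vartheta=\min(\theta,1-\theta),\qquad\lambda=n\vartheta,\qquad\varsigma=\sqrt{n\theta(1-\theta)},
\]
and let $Y\sim\Bin(\lfloor n\rfloor,\vartheta)$. Define $B(n,\theta)$ as the law of $Y$ if $\theta\le1/2$, and of $n-Y$ otherwise. It is supported in $[0,n]$ and equals $\Bin(n,\theta)$ for integer $n$.

We need two classical estimates. There is an absolute constant $C$ such that, for $\lambda\ge4$ and every interval or single point $I$,
\begin{equation}\label{eq:be}
\big|B(n,\theta)(I)-\mathbb P(n\theta+\varsigma\xi\in I)\big|\le C\lambda^{-1/2}.
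\end{equation}
This follows from the Berry--Esseen theorem, because $\varsigma^2\ge\lambda/2$, and the mean and variance of $Y$ differ from $\lambda$ and $\varsigma^2$ by at most $1/2$. Next, Le Cam's inequality and the bound $d_{TV}(\Poi(a),\Poi(a'))\le|a-a'|$ give, for $n>0$,
\begin{equation}\label{eq:lecam}
d_{TV}(\mathcal L(Y),\Poi(\lambda))\le n\vartheta^2+\vartheta=(\lambda^2+\lambda)/n.
\end{equation}

Now let $n:X\to[0,\infty)$ and $\theta:X\to[0,1]$ be semialgebraic, and put $X'=\{(x,k):x\in X,\ 0\le k\le n(x)\}$. For bounded $V:X'\to\R$, define
\[
(\mathcal BV)(x)\equiv\E\,V(x,K),\qquad K\sim B(n(x),\theta(x)).
\]

\begin{lemma}\label{lem:binom}
For every $d$ there is $d'$, depending only on $d$ and the maps $n,\theta$, such that $\mathcal BV$ is $d'$-tame whenever $V$ is $d$-tame.
\end{lemma}
\begin{proof}
The operator $\mathcal B$ is linear and does not increase the supremum norm. We may therefore assume that $V$ is a step function given by $l$ polynomials, with $|V|\le1$. Extend it to $X\times\R$ by assigning zero to new sign vectors.

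For fixed $x$, those polynomials that do not vanish identically in $k$ have at most $ld$ roots in total. So $V(x,\cdot)$ is constant on each of at most $b=2ld+1$ points and intervals partitioning $\R$. If two laws differ by at most $\delta$ on all points and intervals, their expectations of $V(x,\cdot)$ differ by at most $b\delta$.

Fix $\delta\in(0,1)$ and an integer $\Lambda\ge\max(4,C^2/\delta^2)$. We approximate $\mathcal BV$ in two regions.

\emph{The region $\lambda(x)\ge\Lambda$.} Choose $M=O(1/\delta)$ rational numbers $\xi_i$, close to equally spaced normal quantiles, whose empirical law is within $\delta$ of the standard normal law on all points and intervals. By \eqref{eq:be},
\begin{equation}\label{eq:gauss}
\Big|(\mathcal BV)(x)-\frac1M\sum_{i=1}^MV(x,n\theta+\varsigma\xi_i)\Big|\le2b\delta.
\end{equation}

\emph{The region $\lambda(x)<\Lambda$.} Let $L=\lceil\Lambda/\delta\rceil$ and $n_0=\lceil(\Lambda^2+\Lambda)/\delta\rceil$. Markov's inequality gives $\mathbb P(Y>L)\le\delta$. For $0\le j\le L$, put
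\[
w_j=\mathbf 1\{n\ge n_0\}\,e^{-\lambda}\frac{\lambda^j}{j!}
+\sum_{j\le i<n_0}\mathbf 1\{i\le n<i+1\}\binom ij\vartheta^j(1-\vartheta)^{i-j}.
\]
For $n<n_0$ this is exactly $\mathbb P(Y=j)$. For $n\ge n_0$ we use \eqref{eq:lecam}. In both cases,
\begin{equation}\label{eq:pois}
\Big|(\mathcal BV)(x)-\sum_{j=0}^Lw_j\big[\mathbf 1\{\theta\le\tfrac12\}V(x,j)+\mathbf 1\{\theta>\tfrac12\}V(x,n-j)\big]\Big|\le3\delta.
\end{equation}

\emph{The degree.} Every evaluation of $V$ in \eqref{eq:gauss} and \eqref{eq:pois} is obtained by composing $V$ with the one semialgebraic map
\[
(x,\alpha)\mapsto\big(x,\ \alpha_0+\alpha_1n+\alpha_2n\theta+\alpha_3\varsigma\big)
\]
and then fixing $\alpha\in\R^4$. The indicators and the functions $\mathbf 1\{\lambda<\Lambda\}w_j$ are $1$-tame functions of $(n,\theta,\lambda)$. By Lemma~\ref{lem:comp}, all these ingredients are $d'$-tame in $x$, for some $d'$ independent of $V$ and $\delta$. The approximant obtained by joining the two regions is therefore $d'$-tame. Letting $\delta\to0$ completes the proof.
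\end{proof}

\begin{lemma}\label{lem:germ}
Let $V$ be tame on $X'$, and let $x$ be a germ of a semialgebraic curve in $X$ such that $n(x)$ is a count. Then
\[
(\mathcal BV)^\infty(x)=\E\,V^\infty(x,K),\qquad K\sim B^\infty(n(x),\theta(x)),
\]
and the integrand is a Borel function of the underlying real draw.
\end{lemma}
\begin{proof}
Both claims pass to uniform limits, so let $V$ be a step function, extended as above.

In the last case of \eqref{eq:binf} we have $\lambda\to\infty$ and $\varsigma\le\sqrt\lambda$. For each fixed $\xi$, the value $n\theta+\varsigma\xi$ thus lies in $[0,n]$ for large $N$. By \eqref{eq:be} and the bound on the number of pieces of $V(x,\cdot)$,
\[
(\mathcal BV)(x(N))-\E\,V(x(N),n\theta+\varsigma\xi)\to0.
\]
The integrand is Borel in $\xi$ and converges pointwise to $V^\infty(x,n\theta+\varsigma\xi)$. Dominated convergence gives the claim.

In the second and third cases, $\theta$ tends to $0$ and $1$ respectively. By \eqref{eq:lecam}, $Y$ converges in total variation to the Poisson variable in \eqref{eq:binf}. In the first case, $\Bin(n,\theta(N))$ converges in total variation to $\Bin(n,\lim\theta)$. Dominated convergence applies again.
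\end{proof}

\subsection{From sequences to curves}

\begin{lemma}\label{lem:curve}
Let $X=\Pi\times[1,\infty)$ and $d\ge1$. There is an integer $m$ with the following property. For every sequence $x_j=(\pi_j,N_j)\in X$ with $N_j\to\infty$, there are a subsequence and a semialgebraic curve $\hat\pi(N)\in\Pi$, given for large $N$ by a convergent power series in $N^{-1/m}$, such that
\[
\lim_jV(x_j)=\lim_{N\to\infty}V(\hat\pi(N),N)\qquad\text{for all $d$-tame }V.
\]
\end{lemma}
\begin{proof}
Let $c(x)\in\R^D$ list all monomials of degree at most $d$, including $1$. Every polynomial of degree at most $d$ has the form $\langle u,c(x)\rangle$.

\emph{Ordering the scales.} Pass to a subsequence on which $c(x_j)/|c(x_j)|$ converges to a unit vector $v_1$. Consider the component of $c(x_j)$ orthogonal to $v_1$. If it vanishes infinitely often, pass to those indices and stop. Otherwise, pass to a subsequence on which its direction converges to some $v_2$, and continue. After $l\le D$ steps we have orthonormal vectors $v=(v_1,\dots,v_l)$ such that, for large $j$,
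\[
c(x_j)=\sum_{i=1}^la_{ij}v_i,\qquad a_{ij}>0,\qquad a_{i+1,j}/a_{ij}\to0.
\]
For $\tau\ge1$, define
\[
X_{v,\tau}=\Big\{x\in X:\ c(x)=\sum_{i=1}^la_iv_i\ \text{ with $a_l>0$ and $a_i\ge\tau a_{i+1}$ for $i<l$}\Big\}.
\]
These sets decrease in $\tau$, and each contains $x_j$ for all large $j$.

Fix $u\in\R^D$. For sufficiently large $\tau$, the polynomial $\langle u,c(x)\rangle$ has constant sign on $X_{v,\tau}$. This is the sign of the first nonzero number among $\langle u,v_1\rangle,\dots,\langle u,v_l\rangle$, or zero if there is none.

\emph{Choosing a curve.} For each $l\le D$, the sets $X_{v,\tau}$ form a semialgebraic family with parameters $(v,\tau)$. By (F3), fix a semialgebraic choice $\gamma(v,\tau)\in X_{v,\tau}$ for the nonempty members. These finitely many maps depend only on $X$ and $d$.

For our $v$, every polynomial of degree at most $d$ has the same eventual sign along $\gamma(v,\tau)$, as $\tau\to\infty$, as along $x_j$. Hence all step functions of degree $d$, and then all $d$-tame functions, have the same limits along both. Applying this to the polynomials $N-\text{const}$ shows that the last coordinate of $\gamma(v,\tau)$ tends to infinity. By (F2), we can use that coordinate as the parameter and write the end of the curve as $(\hat\pi(N),N)$.

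\emph{Bounding the order.} Fix $l$ and one policy coordinate $\gamma_i$ of $\gamma$, and let $\gamma_*$ be the last coordinate. By (F1), the set
\[
\{(v,N,y):\ (N,y)=(\gamma_*(v,\tau),\gamma_i(v,\tau))\text{ for some }\tau\}
\]
is described by finitely many polynomials. Let $e$ bound the sum of their degrees, for all $l$ and $i$.

The fibre over $v$ has dimension at most one by (F3), so it has empty interior in the $(N,y)$-plane. Discard the polynomials that vanish identically on this plane. At each point of the fibre one of the others must vanish, since otherwise a whole neighborhood would have the same signs and belong to the fibre. Their product is a nonzero polynomial of degree at most $e$ that vanishes on the graph of $\hat\pi_i$. By (F2), we can take $m=e!$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}
We begin with a coupling bound that needs no continuity. Run two profiles $(\pi^i)$ and $(\hat\pi^i)$ from the same initial states. While their histories agree, couple the actions maximally and use identical transitions. A union bound shows that the laws of the joint trajectories satisfy
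\begin{equation}\label{eq:couple}
d_{TV}\le T\sum_{i=1}^Nd_\Pi(\pi^i,\hat\pi^i).
\end{equation}
Since $r$ is bounded and $\kappa$ is uniformly continuous, the functions $J^N(\cdot,\pi)$ are uniformly bounded and equicontinuous over all $N$ and $\pi$. By the Arzel\`a--Ascoli theorem, all outcomes $O^N(\pi)$ lie in one compact set.

Next, run the procedure of Section~\ref{sec:game} with a real number $N\ge1$, policies $\pi',\pi\in\Pi$, and $B$ in place of $B^\infty$. For integer $N$, every split is multinomial. The procedure then generates exactly the counts of agent $1$ and of the other agents in the $N$-agent game. Let
\[
Z=\big(\pi',\ (n^1_t(s,a))_{t,s,a},\ (\mathbb G_t)_t,\ (g(\mathbb G_t))_t\big).
\]
It takes values in a fixed compact product of simplices and boxes. The return $R$ in \eqref{eq:return} is a continuous function of $Z$.

\begin{lemma}\label{lem:path}
There is $d\ge1$, depending only on the game, such that for every continuous $\varphi$ the function
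\[
V_\varphi(\pi',\pi,N)\equiv\E\,\varphi(Z)
\]
is $d$-tame on $\Pi\times\Pi\times[1,\infty)$. For $\pi'\in\Pi$ and a Puiseux policy $\pi$, the value $V_\varphi(\pi',\pi(N),N)$ converges to the expectation of $\varphi(\lim Z)$ in the limit game.
\end{lemma}
\begin{proof}
Number the draws $1,\dots,H$. The parameters $n_i,\theta_i$ of draw $i$ are semialgebraic functions of $(\pi',\pi,N)$ and the earlier draws. Define semialgebraic sets
\[
X_0=\Pi\times\Pi\times[1,\infty),\qquad X_i=\{(x,k):x\in X_{i-1},\ 0\le k\le n_i(x)\}.
\]
Splitting conserves mass for arbitrary draws in these ranges. Thus $\mathbb G_t$ is always a probability vector, and all the functions involved are defined throughout these sets.

The map $Z$ is semialgebraic on $X_H$, and $\varphi$ is $1$-tame. By Lemma~\ref{lem:comp}, $V_H=\varphi\circ Z$ is tame with a degree independent of $\varphi$. Put $V_{i-1}=\mathcal B_iV_i$, where $\mathcal B_i$ averages over draw $i$. Then $V_0=V_\varphi$, and $H$ applications of Lemma~\ref{lem:binom} give the first claim.

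In the limit game, the size parameter of every draw is a count. Hence $H$ applications of Lemma~\ref{lem:germ} express $V_0^\infty(\pi',\pi,N)$ as the iterated integral of $V_H^\infty=\varphi(\lim Z)$.
\end{proof}

In particular, the iterated integrals in the limit game are well defined. They give a positive normalized linear functional of $\varphi$, which defines the law of $\lim Z$ and hence of $\mu$.

Taking $\varphi(Z)=R$ gives $J^N(\pi',\pi(N))\to J^\infty(\pi',\pi)$ for each $\pi'$. By equicontinuity, the convergence is uniform in $\pi'$. Taking continuous functions of $(\mathbb G_t)_t$ gives $\mathcal L(\mathbb G^N)\to\mathcal L(\mu)$ when agent $1$ uses $\pi^{(0)}$. By \eqref{eq:couple}, the same holds when agent $1$ uses $\pi(N)$, because $\pi(N)\to\pi^{(0)}$. \qed

\subsection{Proof of Theorem~\ref{th:complete}}
Take $d$ from Lemma~\ref{lem:path} and the corresponding $m$ from Lemma~\ref{lem:curve}. Neither depends on $\eta$ or $q$, since $Z$ does not. Given $(\pi_j,N_j)$, take the subsequence and the curve
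\[
\hat\pi(N)=\sum_{i\ge0}\pi^{(i)}N^{-i/m}
\]
of Lemma~\ref{lem:curve}. Let $\pi(N)$ be its truncation to $i\le m$.

We check that $\pi\in\Pi_m$. The rows of $\hat\pi$ sum to one as an identity of series, so the rows of $\pi$ do too. Each entry of $\pi$ is either zero or has the same leading term as the corresponding entry of $\hat\pi$. It is therefore nonnegative for large $N$.

Since $d_\Pi(\hat\pi(N),\pi(N))=o(1/N)$, the bound \eqref{eq:couple} and Theorem~\ref{th:limit} give $O^N(\hat\pi(N))\to O^\infty(\pi)$.

By Lemma~\ref{lem:path}, the following functions of $(\rho,N)\in\Pi\times[1,\infty)$ are all $d$-tame: the coordinates of $\rho$, the functions $V_\varphi(\pi',\rho,N)$ for fixed $\pi'$, and the functions $V_\varphi(\rho,\rho,N)$. By Lemma~\ref{lem:curve}, they have the same limits along the subsequence as along $(\hat\pi(N),N)$. Together with equicontinuity in $\pi'$, this shows that $O^{N_j}(\pi_j)\to O^\infty(\pi)$ along the subsequence.

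Thus every limit point of the sets $O^N(\Pi)$ belongs to $O^\infty(\Pi_m)$. By Theorem~\ref{th:limit}, every point of $O^\infty(\Pi_m)$ is a limit along all $N$. The upper and lower set limits therefore both equal $O^\infty(\Pi_m)$. Set limits are closed, and in a compact metric space their equality implies Hausdorff convergence. \qed

\subsection{Proof of Theorem~\ref{th:eq}}
Exploitability is the continuous function $(\pi,J,\mathcal L)\mapsto\max J-J(\pi)$ of the outcome. Part (a) follows from Theorem~\ref{th:limit}, and parts (b) and (c) follow from Theorem~\ref{th:complete}. By (c), part (d) follows once we show that $\min_\Pi\Delta J^N=0$ for every $N$. This is a standard fixed point argument.

Suppose first that the game is played with recall. We use realization plans (\citet{stengel1996}). For an own history $h$ followed by an action $a$, let $x(h,a)$ be the product of the agent's own action probabilities along $(h,a)$, and let $x(h)=\sum_ax(h,a)$. The plans of all policies form a polytope.

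If agent $1$ uses the plan $x'$ and the others use $x$, the probability that agent $1$ reaches $(h,a)$ while the empirical distribution is $\nu$ factors as $x'(h,a)\,c_{h,\nu}(x)$. Here $c_{h,\nu}$ is a polynomial that is nonnegative on plans. The objective equals
\begin{equation}\label{eq:plan}
\sum_{h,\nu}c_{h,\nu}(x)\sum_ax'(h,a)\Big[r(h,a,\nu)-\eta\log\frac{x'(h,a)}{x'(h)\,q(a\mid h)}\Big],
\end{equation}
where terms with $x'(h,a)=0$ vanish. This is continuous in $(x',x)$, and concave in $x'$ by the joint convexity of relative entropy. Kakutani's theorem gives a plan that is a best response to itself.

If $p$ does not depend on the population, let $h=(t,s)$ and $x(h,a)=\mathbb P(S_t=s,A_t=a)$. The occupancy measures of Markov policies form a polytope. The agents' trajectories are independent, so the objective again has the form \eqref{eq:plan}, and the same argument applies. \qed

\subsection{Proof of Theorem~\ref{th:compute}}
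Represent a step function by a list of rational polynomials and a rational value for each realizable sign vector. All dimensions and degrees below are bounded by constants of the game, so (F4) applies. In particular, a fixed bounded semialgebraic function with rational coefficients can be approximated within $\delta$ by such a step function in time polynomial in $1/\delta$.

The proof of Lemma~\ref{lem:binom} is effective. To reach accuracy $\delta'$, it uses $\delta$ of order $\delta'/b$. The numbers $\Lambda,M,L,n_0$ can then be taken polynomial in $l$ and $1/\delta'$. The Poisson weights are $1$-Lipschitz in $\lambda$, and the binomial weights are $n_0$-Lipschitz in $\vartheta$, so grids of polynomial size approximate them. Given a step function $V$, we can therefore compute a step function within $\delta'$ of $\mathcal BV$ in time polynomial in $1/\delta'$ and the size of $V$. Errors add under composition, so the same is true for any fixed number of draws.

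\emph{(a)} For $\eta=0$, the objective is affine in each $\pi'_t(\cdot\mid s)$ separately. Its maximum is thus attained at one of the finitely many deterministic policies. Following the proof of Lemma~\ref{lem:path}, compute a step function $D(\pi,N)$ within $\varepsilon/2$ of $\Delta J^N(\pi)$ for all $\pi$ and all integers $N\ge1$. It takes finitely many values, so $D(\cdot,N)$ has a minimizer. Select one by (F4). Its exploitability exceeds the minimum by at most $\varepsilon$.

\emph{(b)} Let $\delta=\varepsilon/(6T)$. We construct step functions $v_t(s,\cdot)$ on $\{n\in[0,\infty)^{\mathcal S}:\|n\|_1\ge1\}$ backwards in time, starting from $v_T=0$.

Suppose that $v_{t+1}$ is given. Write $e_s$ for the unit vector of state $s$ and $\nu=n/\|n\|_1$. For $n(s)\ge1$ and $\sigma\in\mathcal P(\mathcal A)^{\mathcal S}$, put
\[
Q(s,a,n,\sigma)=r(s,a,\nu)+\sum_{s'}p(s'\mid s,a,\nu)\,\E\,v_{t+1}(s',e_{s'}+n').
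\]
Here $n'$ results from splitting the counts $n-e_s$ by $B$, first according to $\sigma$ and then according to $p(\cdot\mid\cdot,\cdot,\nu)$. This involves a fixed number of draws, so we can compute a step function $\hat Q$ within $\delta$ of $Q$.

Let $w$ range over the vectors in $(\delta\mathbb Z)^{\mathcal S}$ with $\|w\|_\infty\le(T-t)(M_r+1)$, where $M_r$ is an integer bound on $|r|$. Consider the condition
\begin{equation}\label{eq:stage}
\max_a\hat Q(s,a,n,\sigma)\le w(s)+2\delta,\qquad\sum_a\sigma(a\mid s)\hat Q(s,a,n,\sigma)\ge w(s)-2\delta
\end{equation}
for all $s$ with $n(s)\ge1$.

For integer $n$, the function $Q$ is polynomial in $\sigma$. By Kakutani's theorem, some $\sigma$ is supported on maximizers of $Q(s,\cdot,n,\sigma)$ in every occupied state. Rounding the maxima to the grid gives a solution of \eqref{eq:stage}.

Order the grid. Let $v_t(\cdot,n)$ be the first $w$ for which \eqref{eq:stage} has a solution $\sigma$, and let $\sigma_t(\cdot\mid\cdot,n)$ be such a solution. Where there is none, which can only happen at non-integer $n$, use zero and the uniform policy. By (F4), $v_t$ is a step function of bounded degree, and $v_t,\sigma_t$ are computable in polynomial time. Since $T$ is fixed, the whole recursion takes polynomial time.

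For all integer $n$ and occupied $s$, condition \eqref{eq:stage} gives
\[
\max_aQ(s,a,n,\sigma_t)\le v_t(s,n)+3\delta,\qquad\sum_a\sigma_t(a\mid s,n)Q(s,a,n,\sigma_t)\ge v_t(s,n)-3\delta.
\]
Let all other agents use $(\sigma_t)_t$. Given any joint history, an agent's reward and the law of its next pair $(s,n)$ depend only on its current pair and its action. By backward induction, following the policy earns at least $v_t(s,n)-3(T-t)\delta$, while any strategy earns at most $v_t(s,n)+3(T-t)\delta$. The difference is at most $\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:pad}}
In the classical limit, exactly half of the population has $b=1$, so $c=0$. Choosing the first action uniformly and then playing $x$ is an MFE.

Now consider the limit game under any Puiseux policy $\pi$. Almost surely, $c(\mathbb G_0)$ is determined by the sign of the first normal draw. It is therefore a fair coin, independent of the bit $b$ and the first action $a_0$ of agent $1$. The bits are retained, so $c(\mathbb G_1)=c(\mathbb G_0)$. The agents sharing the final state of agent $1$ have mass $\frac12\pi^{(0)}_0(a_0\mid b)$. Hence its limiting reward is
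\[
\mathbf 1\{a_1=a_0\}-\pi^{(0)}_0(a_0\mid b).
\]

Condition on $b$, and let $w=\max_a\pi^{(0)}_0(a\mid b)$. The bit $x=a_0\oplus c$ is independent of $a_0$, so under a Markov policy $a_1$ is independent of $a_0$. Following $\pi^{(0)}$ thus earns at most $w-w^2-(1-w)^2$. Playing the rarer action twice earns $1-(1-w)=w$. The gain is at least $w^2+(1-w)^2\ge1/2$.

The uniform policy has exploitability exactly $1/2$. So $\min_{\Pi_m}\Delta J^\infty=1/2$, and Theorem~\ref{th:eq}(c) gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\emph{(a)} Let $T=3$, with a single initial state. At time $0$, each agent enters or stays out, and its state records this choice. At time $1$, each agent independently raises a flag with probability $\nu(\text{entered})^k$, whatever its action. At time $2$, an agent who entered receives $1$ if no flag is raised and $-1$ otherwise. All other rewards are zero. Only the first action matters, so recall has no effect.

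Let $u$ be the entry probability of a Puiseux MFE of order $m$. If $\lim u>0$, flags are raised almost surely in the limit game. Entering then pays $-1$, and the exploitability is $\lim u>0$, a contradiction.

If $u=o(N^{-1/k})$, then $\mathbb G_1(\text{entered})=o(N^{-1/k})$ even if agent $1$ enters, because $k\ge2$. The flag probability is then $o(1/N)$, so by \eqref{eq:binf} no flag is raised. Entering pays $1$ while $\pi^{(0)}$ stays out, again a contradiction.

The leading term of $u$ is therefore a positive multiple of $N^{-j/m}$ with $0<j/m\le1/k$. This forces $m\ge k$.

\emph{(b)} Take $T=1$, one action and two equally likely states. Let $a_j=2^{-j^2}$, and let the reward be the indicator of
\[
|\nu(1)-\tfrac12|\in\{0\}\cup\bigcup_{j\text{ even}}[a_{j+1},a_j].
\]
For $N_j=1/(a_ja_{j+1})$, we have $a_j\sqrt{N_j}\to\infty$ and $a_{j+1}\sqrt{N_j}\to0$. By the central limit theorem, $|\mathbb G^{N_j}_0(1)-\frac12|$ lies in $(a_{j+1},a_j)$ with probability tending to one. The value tends to $1$ along even $j$ and to $0$ along odd $j$.

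\emph{(c)} Let each agent go left or right, and pay everyone $1$ if exactly half go left and $0$ otherwise. For even $N$, a deterministic equal split is an equilibrium of value $1$. For odd $N$, every profile has value $0$. \qed

\end{document}
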